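\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1:}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Underutilizing Manipulable Data without Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Frankel and Kartik (2022) show that the best linear allocation rule underutilizes manipulable data, and ask what becomes of this conclusion in nonlinear models. I show that it holds for the optimum among all monotone rules, for any joint distribution of natural action and gaming ability, and at every cutoff: agents above the cutoff receive on average no more than they merit, and those below no less. Under a regularity condition, underutilization is strict on average and no fixed point is optimal. The reason is that any flattening of the allocations can be implemented in a way that sorts agents better.
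\end{abstract}

\noindent\emph{JEL Classification:} C72; D40; D82

\noindent\emph{Keywords:} Gaming; Multidimensional Screening; Strategic Classification

\section{Introduction}

Colleges award scholarships on test scores, lenders set terms on credit scores, and platforms promote sellers on ratings. Each of these measures can be inflated, and some people inflate more cheaply than others. The rules in use are seldom linear: they have cutoffs, tiers and caps. A designer who can shape her rule freely could discourage gaming in one range of the data and reward performance steeply in another. Should she still make less use of the data than she would like to after seeing it?

\citet{FK22}, henceforth FK, answer this question for linear rules. An agent has a natural action, which the designer wants her allocation to match, and a gaming ability. FK's main result is that the best linear rule has a smaller slope than any positive \emph{fixed point}, a rule that is a best response to the data it generates. The best linear rule also \emph{underutilizes} data: ex post, the designer would prefer a larger slope. FK leave the nonlinear meaning of flattening and underutilization as an open question. The restriction matters, since a linear rule is never optimal under their leading distributions (Section \ref{sec:linear}).

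This paper lets the designer choose any nondecreasing rule, with jumps, kinks and flat stretches allowed. Manipulation costs need not be quadratic, and the two characteristics may depend on each other in any way. The main result is that every optimal rule underutilizes data at every cutoff. In particular, the allocation is a mean-preserving contraction of the designer's posterior mean. If types have a well-behaved density, I also obtain counterparts of both of FK's strict inequalities. Regressing the natural action on the optimal allocation gives a coefficient above one. And no fixed point without atoms induces stochastically lower actions than the optimum does.

The argument rests on a comparison that holds for all rules, optimal or not. Take the allocations that some rule hands out and compress them, weakly shrinking every difference. I show that another rule hands out exactly the compressed allocations, induces lower actions, and gives the higher allocations to agents with higher natural actions than before. So if the designer would gain from flattening with behavior held fixed, she can gain at least as much when behavior responds.

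\paragraph{Related Literature.}
The model comes from FK and \citet{FK19}. The latter paper introduces the condition on costs used here, and shows that higher stakes reduce information about natural actions for two-by-two types and for linear equilibria with elliptical types. Propositions \ref{prop:flatten} and \ref{prop:compare} are versions of that idea for general distributions and rules. The principle of trading a second-order allocation loss for a first-order information gain is FK's. \citet{Ball25} and \citet{BBK20} allow many features but keep rules linear.

Work on nonlinear rules has asked other questions. \citet{QY26} study general hiring mechanisms in the limit as gaming ability becomes dispersed. \citet{Lam26} derives an optimal cap when some agents manipulate for free and a trusted signal is available. \citet{PRS22} design tests for a binary decision under costly falsification. I know of no earlier underutilization result for the unrestricted monotone optimum in FK's setting.

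Several tools are borrowed. Indifference curves here can cross twice, as in \citet{FK19} and \citet{CIS22}. I treat action thresholds as prices that clear a market for a fixed stock of prizes, as in \citet{DG85} and the large contests of \citet{OS16}. \citet{FN22} find that softer competition improves selection through a different channel, risk taking. The first-order conditions in the Appendix are perturbations in the style of \citet{Saez01}, and the nesting of skipped allocations there is the familiar merging of shocks in a convex conservation law \citep{Lax57}.

\section{Model}

\subsection{The Environment}

An agent has natural action $\eta\in\R$ and gaming ability $\gamma>0$, drawn from a joint distribution $F$ with $0<\Var(\eta)<\infty$. If she takes action $x\ge\eta$ and receives allocation $y$, her payoff is
\[ y-c(x-\eta)/\gamma . \]
The cost $c$ is continuously differentiable on $\R$ and zero on $(-\infty,0]$. On $(0,\infty)$ it is twice continuously differentiable, with $c''>0$, $c'$ unbounded, and
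\begin{equation}\label{eq:cost}
c'/c''\ \text{ strictly increasing.}
\end{equation}
Every power cost $c(d)=d^p/p$ with $p>1$ qualifies. FK's specification is $p=2$, with their manipulability parameter $m$ absorbed into $\gamma$.

Some results assume that $F$ is \emph{regular}: it has a continuous density $f$ with compact support in $\R\times(0,\infty)$, and the set $\{f>0\}$ is connected.

\subsection{The Designer's Problem}

A \emph{rule} is a nondecreasing function $Y:\R\to[-\infty,\infty)$. The value $-\infty$ lets the designer forbid low actions. An \emph{outcome} is a joint distribution of $(\eta,\gamma,x,y)$, with type marginal $F$, such that for some rule $Y$, almost surely $x$ is a best response to $Y$ and $y=Y(x)$ is finite. I denote an outcome by $(x,y)$. An \emph{optimum} is an outcome that minimizes the loss
\[ \E[(y-\eta)^2]. \]
Ties are thus broken in the designer's favor, which is immaterial when $F$ has a density.

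Under a nondecreasing rule no agent gains from an action below $\eta$, so the constraint $x\ge\eta$ is harmless when such actions are costly, as in FK. When they are free, monotonicity is itself without loss: the allocations induced by any rule are also induced by a nondecreasing one (Lemma \ref{lem:ic}, after replacing $x$ by $\max\{x,\eta\}$).

\subsection{Preliminaries}

A \emph{fixed point} is an outcome with $y=\E[\eta\mid x]$. A \emph{flattening} is a function $\phi:\R\to\R$ with
\[ 0\le\phi(v')-\phi(v)\le v'-v\quad\text{whenever } v<v'. \]
Lowering a slope, imposing a cap or a floor, and merging a band of allocations are all flattenings. I write $\tilde x\st x$ if $\Pr(\tilde x>z)\le\Pr(x>z)$ for all $z$.

Say that $\tilde y$ \emph{sorts better} than $y$ if the two have the same distribution and
\[ \Pr(\tilde y>v,\ \eta>\eta_0)\ge\Pr(y>v,\ \eta>\eta_0)\quad\text{for all } v,\eta_0 . \]
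Hoeffding's identity \citep{Lehmann66} states that for square-integrable $A$ and $B$,
\[ \Cov(A,B)=\iint\big[\Pr(A>a,B>b)-\Pr(A>a)\Pr(B>b)\big]\,da\,db. \]
Hence an allocation that sorts better has a weakly lower loss.

\section{Analysis}

\subsection{Main Result}

\begin{proposition}\label{prop:main}
An optimum exists if $\eta$ is bounded below. For any $F$, every optimum $(x^*,y^*)$ has the following properties.
\begin{enumerate}
\item The allocation $y^*$ is not constant, $\E[y^*]=\E[\eta]$, and
\begin{equation}\label{eq:under}
\E\big[(\eta-y^*)\one\{y^*>v\}\big]\ \ge\ 0\ \ge\ \E\big[(\eta-y^*)\one\{y^*\le v\}\big]\quad\text{for every } v.
\end{equation}
Consequently $y^*$ is a mean-preserving contraction of $\E[\eta\mid x^*]$.
\item If $F$ is regular, then $\Cov(\eta,y^*)/\Var(y^*)>1$, and every fixed point has a strictly larger loss than the optimum.
\item If $F$ is regular, then for every fixed point whose action $x^{\fp}$ is atomless there is a $z$ with $\Pr(x^*>z)<\Pr(x^{\fp}>z)$.
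\end{enumerate}
\end{proposition}

To compare with FK, take quadratic costs and a linear rule with slope $\beta>0$, so that $x=\eta+\beta\gamma$. The ratio in part 2 is then $\hat\beta(\beta)/\beta$, where $\hat\beta(\beta)$ is the regression coefficient of $\eta$ on $x$. So part 2 corresponds to FK's inequality $\hat\beta(\beta^*)>\beta^*$. Actions are increasing in $\beta$, so part 3 corresponds to their inequality $\beta^*<\beta^{\fp}$. Part 1 says that underutilization is more than a feature of the average. There is no cutoff at which the designer would like, ex post, to narrow the difference between those above and those below.

The key step is the following comparison. It needs no regularity.

\begin{proposition}\label{prop:flatten}
For every outcome $(x,y)$ and every flattening $\phi$, there is an outcome $(\tilde x,\tilde y)$ in which $\tilde y$ sorts better than $\phi(y)$, $\tilde x\st x$, and the agent's payoff is almost surely at least $\inf\phi$. In particular,
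\[ \E[(\tilde y-\eta)^2]\le\E[(\phi(y)-\eta)^2]. \]
\end{proposition}

Here is the intuition. With quadratic costs and a smooth rule, the types who choose action $x$ lie on the line $\eta=x-\gamma Y'(x)$. Compress the allocations, and lower the action required for each of them until it is claimed as often as before. Each such line then pivots so as to put less weight on $\gamma$, while the mass above it is unchanged. Agents with high $\gamma$ and low $\eta$ drop below the line, and agents with low $\gamma$ and high $\eta$ replace them.

This reasoning covers only rules under which agents adjust continuously. In general, good gamers skip whole ranges of allocations. The boundary at one cutoff then depends on distant parts of the rule, and the old and new boundaries need not cross just once. The proof replaces single crossing by a maximum principle over all cutoffs and gaming abilities (Lemma \ref{lem:max}).

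Proposition \ref{prop:flatten} implies that no flattening of an optimal allocation is profitable ex post, which gives \eqref{eq:under}. Strictness requires ruling out equality at all cutoffs.

\begin{proposition}\label{prop:calibrated}
If $F$ is regular, no outcome with $\E[\eta\mid y]=y$ is an optimum.
\end{proposition}

This extends FK's Lemma 1, which shows that linear fixed points fail the designer's first-order condition. The last ingredient says that lower actions are more informative.

\begin{proposition}\label{prop:compare}
Let $F$ be regular, and let $(x,y)$ and $(\tilde x,\tilde y)$ be outcomes with bounded allocations. If $\tilde x$ is atomless and $\tilde x\st x$, then some nondecreasing function of $\tilde x$ sorts better than $y$.
\end{proposition}

An atomless fixed point with lower actions than the optimum would therefore be at least as accurate as the optimum, which Proposition \ref{prop:calibrated} forbids.

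\subsection{Comparative Statics}

Let $\mathcal L(m)$ be the infimum of the loss when gaming ability is $m\gamma$, for $m>0$. FK show that the loss of the best linear rule rises with $m$. The same is true of the unrestricted optimum.

\begin{proposition}\label{prop:cs}
$\mathcal L$ is nondecreasing. If $F$ is regular, it is strictly increasing.
\end{proposition}

\section{Discussion}

\subsection{Linear Rules}\label{sec:linear}

FK motivate linear rules partly by elliptical distributions, for which linear fixed points are equilibria of the unrestricted game. Even there, the designer does better with a nonlinear rule.

\begin{proposition}\label{prop:linear}
If $c(d)=d^2/2$ for $d\ge0$, and $F$ is regular and symmetric about its mean, then no linear rule is optimal.
\end{proposition}

\subsection{Limitations}

It is false that the optimum has flatter allocations than every nonlinear fixed point. Let $F$ be regular with $\eta\in[0,1]$ and $c(1)/\gamma<\E[\eta]$ on its support. Under the rule $Y(x)=\E[\eta]\one\{x\ge1\}$, everyone chooses $x=1$. This is a fixed point with a constant allocation, whereas the optimal allocation is not constant. For this reason part 3 of Proposition \ref{prop:main} compares actions.

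I do not prove that the optimum is unique, that \eqref{eq:under} is strict at each interior cutoff, or that $x^*\st x^{\fp}$. The results do not cover nonmonotone rules when downward manipulation is costly. Nor do they cover negative $\gamma$, which FK's linear analysis permits.

\section{Conclusion}

Underutilization of manipulable data does not come from a restriction to linear rules. A designer who is free to shape a monotone rule still compresses allocations relative to her beliefs, and does so at every cutoff. Whether a similar statement holds for nonlinear rules with several manipulable features remains open.

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Appendix: Proofs}

\subsection{Preliminaries}

Throughout, $t$ denotes a value of $\gamma$. Let $\Lambda=c'\circ c^{-1}$ on $[0,\infty)$, so that $\Lambda(c(d))=c'(d)$ for all $d\in\R$. For $d>0$ we have $\Lambda'(c(d))=c''(d)/c'(d)$. By \eqref{eq:cost}, $\Lambda$ is increasing and strictly concave, with $\Lambda(0)=0$. For $0\le k\le k'$ with $k'>0$, put
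\[ w(k,k')=\frac{k'-k}{\Lambda(k')-\Lambda(k)},\qquad w(k',k')=\frac1{\Lambda'(k')}. \]
The function $w$ is positive, continuous, strictly increasing in each argument, and bounded on bounded sets.

\begin{lemma}\label{lem:ic}
A distribution of $(\eta,\gamma,x,y)$ is an outcome for its type marginal if and only if any two points of its support satisfy
\begin{equation}\label{eq:ic}
x\ge\eta\quad\text{and}\quad y-c(x-\eta)/\gamma\ge y'-c(x'-\eta)/\gamma .
\end{equation}
The rule can be taken right-continuous. A weak limit of outcomes is an outcome for the limiting type distribution.
\end{lemma}

\begin{proof}
In an outcome, \eqref{eq:ic} holds on a set of full measure, and by continuity on the support. Conversely, let $Y(z)$ be the supremum of $y'$ over support points with $x'\le z$. By \eqref{eq:ic}, each support point has $Y(x)=y$ and $Y(z)-c(z-\eta)/\gamma\le y-c(x-\eta)/\gamma$ for all $z$. Both properties persist if $Y(z)$ is replaced by $Y(z+)$. Finally, every support point of a weak limit is a limit of support points, so \eqref{eq:ic} passes to the limit.
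\end{proof}

If $F$ is regular and $y$ is bounded, \eqref{eq:ic} shows that $x$ is bounded. Replacing $-\infty$ by a low enough constant, we may then take $Y$ to be bounded, right-continuous, and constant on each side of a compact interval. Call such a rule \emph{bounded}.

An \emph{option} $j$ consists of a threshold $x_j\in[-\infty,\infty)$ and a prize $y_j\in\R$. It is worth $y_j-c(x_j-\eta)/t$ to type $(\eta,t)$, who would take it with action $\max\{x_j,\eta\}$. Write $i\prec j$ if $x_i<x_j$ and $y_i<y_j$.

\begin{lemma}\label{lem:pair}
If $i\prec j$, there is $e_{ij}(t)<x_j$ such that type $(\eta,t)$ strictly prefers $j$ when $\eta>e_{ij}(t)$ and strictly prefers $i$ when $\eta<e_{ij}(t)$. It satisfies $e_{ij}(0+)=x_j$ and
\begin{equation}\label{eq:slope}
t\,e_{ij}'(t)=-w\big(c(x_i-e_{ij}(t)),\,c(x_j-e_{ij}(t))\big).
\end{equation}
If $i\prec j\prec l$ and $e_{ij}(t)\le e_{jl}(t)$, then $e_{ij}(s)<e_{jl}(s)$ for all $s<t$.
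\end{lemma}

\begin{proof}
On $(-\infty,x_j)$, the difference $c(x_j-\eta)-c(x_i-\eta)$ falls from $\infty$ to $0$ with a negative derivative. It equals $t(y_j-y_i)$ at one point $e_{ij}(t)$, and implicit differentiation gives \eqref{eq:slope}. At any zero of $e_{jl}-e_{ij}$, equation \eqref{eq:slope} and the monotonicity of $w$ make its derivative negative. So this function has at most one zero, and is positive to the left of any point at which it is nonnegative.
\end{proof}

A \emph{menu} is a finite list of options $0\prec1\prec\dots\prec n$. Let $J$ be the chosen option, which is unique for Lebesgue-almost every type. At ability $t$, option $j$ is optimal for the natural actions between $\max_{i<j}e_{ij}(t)$ and $\min_{l>j}e_{jl}(t)$. Call $j$ \emph{active} at $t$ if the first number is strictly smaller than the second. Options $0$ and $n$ are always active. By Lemma \ref{lem:pair}, each $j$ is active exactly on an interval $(0,\tau_j)$ with $0<\tau_j\le\infty$.

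For $1\le j\le n$, apart from ties, $J\ge j$ if and only if $\eta>\psi_j(\gamma)$, where
\[ \psi_j=\max_{i<j}\min_{l\ge j}e_{il} \]
is continuous and decreasing. Let $a$ be the highest option below $j$ that is active at $t$, and $b$ the lowest active option weakly above $j$. The active options do not change just to the right of $t$, so
\begin{equation}\label{eq:cutoff}
\psi_j=e_{ab}\quad\text{on some interval }[t,t+\epsilon).
\end{equation}
For small $t$ all options are active, and $\psi_j(t)=e_{j-1,j}(t)$.

\subsection{Proof of Proposition \ref{prop:flatten}}

To compare two menus $M$ and $\tilde M$, attach a real \emph{label} to each option, nondecreasing along each menu. Let $r$ and $\tilde r$ be the labels of the agent's choices from the two menus, and put
\[ \Phi(q,t)=\Pr(r\ge q,\ \gamma>t)-\Pr(\tilde r\ge q,\ \gamma>t),\qquad \delta=\max_q\{-\Phi(q,0)\}\ge0. \]

\begin{lemma}\label{lem:max}
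Let $F$ have a density. Suppose that whenever an option of $\tilde M$ has a weakly lower label than an option of $M$, it also has a weakly lower threshold. Then $\Phi\ge-\delta$ everywhere, and for all $q$ and $\eta_0$,
\begin{equation}\label{eq:sort}
\Pr(\tilde r\ge q,\ \eta>\eta_0)-\Pr(r\ge q,\ \eta>\eta_0)\ge-\delta-\Phi(q,0).
\end{equation}
\end{lemma}

\begin{proof}
\step1 Reductions. The inequality $\Phi\ge-\delta$ is preserved under $L^1$ limits of the density. So assume the density $f$ is continuous and positive on $\R\times(0,\infty)$. It is also preserved if we lower all thresholds of $\tilde M$ by $\epsilon$ and let $\epsilon\to0$. So assume the comparison of thresholds is strict whenever they are finite.

As $q$ varies, $\Phi(q,\cdot)$ ranges over finitely many continuous functions, each vanishing at $t=\infty$. Suppose the minimum of $\Phi$ is below $-\delta$. It is then attained at some $(q,t_0)$ with $0<t_0<\infty$. If in either menu all labels or no labels were at least $q$, then $\Phi(q,\cdot)$ would be monotone and hence at least $-\delta$. So there are cutoffs $\psi$ and $\tilde\psi$, of the form described above, for the events $\{r\ge q\}$ and $\{\tilde r\ge q\}$. We have
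\begin{equation}\label{eq:Phit}
\partial_t\Phi(q,t)=\int_{\tilde\psi(t)}^{\psi(t)}f(\eta,t)\,d\eta ,
\end{equation}
and therefore $\psi(t_0)=\tilde\psi(t_0)$.

\step2 Let $a,b$ and $\tilde a,\tilde b$ be the options in \eqref{eq:cutoff} for $\psi$ and $\tilde\psi$ at $t_0$. I claim that the label of $\tilde a$ is at most that of $a$, and the label of $\tilde b$ is at most that of $b$.

Note that an option is chosen with positive probability on $\{\gamma>t_0\}$ if and only if it is active at $t_0$. Suppose the label $q'$ of $\tilde a$ exceeds that of $a$. Then $[q',q)$ contains the label of an active option of $\tilde M$ but of no active option of $M$. So $\Phi(q',t_0)<\Phi(q,t_0)$, contradicting minimality. Suppose the label $q'$ of $\tilde b$ exceeds that of $b$. Then $[q,q')$ contains the label of an active option of $M$ but of no active option of $\tilde M$. Again $\Phi(q',t_0)<\Phi(q,t_0)$.

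\step3 By Step 2, $\tilde x_{\tilde a}\le x_a$ and $\tilde x_{\tilde b}<x_b$. By \eqref{eq:slope} and \eqref{eq:cutoff}, the right derivative of $\psi-\tilde\psi$ at $t_0$ is negative. By \eqref{eq:Phit}, $\Phi(q,\cdot)$ is strictly decreasing just to the right of $t_0$, a contradiction. Hence $\Phi\ge-\delta$.

\step4 Return to the original density and menus. Write $\{\tilde r\ge q\}=\{\eta>\tilde\psi(\gamma)\}$ almost surely, with $\tilde\psi$ nonincreasing and possibly infinite. Let $Z=\one\{\tilde r\ge q\}-\one\{r\ge q\}$. Then $\eta>\tilde\psi(\gamma)$ when $Z=1$, and $\eta\le\tilde\psi(\gamma)$ when $Z=-1$. Thus
\[ Z\,\one\{\eta>\eta_0\}\ge Z\,\one\{\tilde\psi(\gamma)>\eta_0\}. \]
The last event is almost surely $\{\gamma\le\tau\}$ for some $\tau\in[0,\infty]$. So the right side has expectation $\Phi(q,\tau)-\Phi(q,0)$, which proves \eqref{eq:sort}.
\end{proof}

\begin{lemma}\label{lem:clear}
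Let $F$ have a continuous positive density on $\R\times(0,\infty)$. Given a menu $M$, let $\tilde y_0,\dots,\tilde y_n$ satisfy $0<\tilde y_j-\tilde y_{j-1}<y_j-y_{j-1}$ for $j\ge1$. There is a menu $\tilde M$ with these prizes, with $\tilde x_0=-\infty$ and $\tilde x_j\le x_j$ for all $j$, whose chosen option $\tilde J$ sorts better than $J$.
\end{lemma}

\begin{proof}
Assume $n\ge1$, the other case being trivial. Every option of $M$ is chosen with positive probability. Pick $\underline x<x_1$ with $\Pr(\eta\ge\underline x)>\Pr(J\ge1)$. For $\xi\in\prod_{j=1}^n[\underline x,x_j]$, let $J_\xi$ be the choice among the options $(\xi_j,\tilde y_j)$, with $\xi_0=-\infty$. Prizes are distinct, so this choice is almost surely unique, and
\[ \Delta_j(\xi)=\Pr(J_\xi\ge j)-\Pr(J\ge j) \]
is continuous. By Brouwer's theorem there is a $\xi$ such that each $\xi_j$ is the projection of $\xi_j+\Delta_j(\xi)$ onto $[\underline x,x_j]$.

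If $\xi_j=\underline x$, every type with $\eta\ge\underline x$ obtains option $j$ for free and so has $J_\xi\ge j$. Then $\Delta_j>0$, which is incompatible with $\xi_j=\underline x$. Hence $\Delta_j\ge0$, with equality unless $\xi_j=x_j$.

Suppose $\xi_{j+1}\le\xi_j$ for some $j\ge1$. Then $\xi_{j+1}<x_{j+1}$, so $\Delta_{j+1}=0$. Also, nobody chooses $j$. Thus $\Delta_j=-\Pr(J=j)<0$, a contradiction. So $\tilde x=\xi$ defines a menu $\tilde M$.

Apply Lemma \ref{lem:max} with each option labeled by its index. Then $\Phi(j,0)=-\Delta_j$ and $\delta=\max_j\Delta_j$. Suppose $\delta=\Delta_j>0$. Then $\tilde x_j=x_j$, while $\tilde x_{j-1}\le x_{j-1}$ and $\tilde y_j-\tilde y_{j-1}<y_j-y_{j-1}$. Moving from $j-1$ to $j$ is thus weakly more costly and strictly less rewarding in $\tilde M$, so $\tilde e_{j-1,j}>e_{j-1,j}$. Hence $\tilde\psi_j(t)>\psi_j(t)$ for small $t$. By \eqref{eq:Phit}, $\Phi(j,t)<\Phi(j,0)=-\delta$ for small $t>0$, contradicting Lemma \ref{lem:max}.

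Therefore every $\Delta_j$ is zero, and \eqref{eq:sort} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flatten}]
\step1 The outcome is a weak limit of outcomes $(\max\{x_J,\eta\},y_J)$ generated by menus $M_N$ under type distributions $F_N$ with continuous positive densities.

It suffices to approximate a distribution with finitely many atoms, all in the support of the outcome. For each allocation $y_j$ among the atoms, let $x_j$ be the least action accompanying it. By \eqref{eq:ic}, these options form a menu. Also by \eqref{eq:ic}, at an atom $(\eta,\gamma,x,y_j)$ option $j$ is optimal and $x=\max\{x_j,\eta\}$.

By Lemma \ref{lem:pair}, $j$ is active at every $s<\gamma$. The endpoints of its interval of natural actions are continuous in $s$. So $(\eta,\gamma)$ lies in the closure of the open set of types for which $j$ is uniquely optimal. Spread the atom's mass with a continuous density over a small nearby ball in that set. Do this for each atom, and mix in a continuous positive density with small weight.

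\step2 For $N\ge3$, let $\phi_N=(1-2/N)\phi+(1/N)\arctan$. This function is strictly increasing, strictly shrinks all differences, and converges to $\phi$ locally uniformly. Apply Lemma \ref{lem:clear} to $M_N$ with $\tilde y_j=\phi_N(y_j)$.

In the resulting outcome for $F_N$, the allocation sorts better than $\phi_N(y_J)$. Option $0$ is free, so the agent's payoff is at least $\inf\phi_N$. Actions are stochastically lower, because
\[ \Pr(\tilde x_{\tilde J}\le z,\ \eta\le z)\ge\Pr(x_{\tilde J}\le z,\ \eta\le z)\ge\Pr(x_J\le z,\ \eta\le z), \]
where the second inequality holds since $\tilde J$ sorts better than $J$.

\step3 These outcomes are tight. Indeed, types and allocations converge in distribution, and actions are at least $\eta$ and stochastically below a convergent sequence. By Lemma \ref{lem:ic}, a subsequential limit is an outcome for $F$. The payoff bound passes to the limit. So do the inequalities between distribution functions, first at continuity points and then everywhere by right-continuity.
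\end{proof}

\subsection{Proof of Proposition \ref{prop:calibrated}}

First, no optimum has a constant allocation, whatever $F$ is. Choose $z$ with $0<\Pr(\eta\ge z)<1$, and use the rule $\E[\eta]+\epsilon\one\{x\ge z\}$. As $\epsilon\downarrow0$, the set of types taking the higher allocation shrinks to $\{\eta\ge z\}$. The loss is
\[ \Var(\eta)-2\epsilon\,\Cov(\eta,\one\{\eta\ge z\})+o(\epsilon), \]
which is below $\Var(\eta)$ for small $\epsilon$.

Now let $F$ be regular, and suppose an optimum has $\E[\eta\mid y]=y$. Then $y$ is bounded, so the optimum comes from a bounded rule $Y$, with least and greatest values $\underline y<\bar y$. Let $V=(\underline y,\bar y)$. Let $T\subset(0,\infty)$ be a compact interval containing the support of $\gamma$ in its interior. Double integrals are over $(v,t)\in V\times T$.

Steps 1--3 describe the agent's behavior, and Step 4 derives two first-order conditions. Steps 5 and 6 show that they are inconsistent.

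\step1 Cutoffs and gaps. Let $X(v)=\inf\{z:Y(z)\ge v\}$. This function is nondecreasing and lower semicontinuous on $[\underline y,\bar y]$, and bounded apart from $X(\underline y)=-\infty$. Type $(\eta,t)$ chooses an allocation $v$ to maximize $v-c(X(v)-\eta)/t$. The maximized value $U(\eta,t)$ is continuous and nondecreasing in $\eta$, and the set of optimal choices has a closed graph.

For $v'<v$, the cost difference $c(X(v)-\eta)-c(X(v')-\eta)$ is nonincreasing in $\eta$, and strictly decreasing where positive. So, at a given $t$, every optimal choice of a higher $\eta$ is at least every optimal choice of a lower $\eta$. Thus only countably many $\eta$ have several optimal choices. Also, for $v\in V$ there is a cutoff $\psi(v,t)$ such that types below it choose at most $v$ and types above it choose more than $v$. It is bounded on $V\times T$.

Let $a$ and $b$ be the least and greatest optimal choices of type $(\psi(v,t),t)$. The closed graph gives $a\le v\le b$. If $a<b$, call $(a,b)$ a \emph{gap} at $t$. The gaps at $t$ are disjoint, and $\psi(\cdot,t)$ is constant on each.

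If $(a,b)$ is a gap at $t$, no type with ability $t'>t$ finds any $v'\in(a,b)$ optimal. Otherwise, the three allocations with their thresholds would satisfy $a\prec v'\prec b$, together with $e_{av'}(t')\le e_{v'b}(t')$ and $e_{av'}(t)\ge e_{v'b}(t)$. This contradicts Lemma \ref{lem:pair}. Consequently:
\begin{equation}\label{eq:nest}
\text{every gap at $t$ is contained in a gap at each $t'>t$.}
\end{equation}

Call $(v,t)$ \emph{good} if either (i) $a<v<b$, and $a$ and $b$ are the only optimal choices of the cutoff type; or (ii) $a=b=v$, and $X$ is differentiable at $v$. Almost every $(v,t)$ is good. To see this, note that for fixed $t$ there are only countably many endpoints of gaps, and $X$ is differentiable almost everywhere. For fixed $v$, the length of the gap containing $v$ (zero if there is none) is nondecreasing in $t$. If $v$ lies in a gap at $t$ and the cutoff type has a third optimal choice, that choice belongs to no gap at any lower ability. The length then jumps at $t$, which can happen only countably often.

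\step2 A monotone quantity. Define
\[ k(v,t)=t\,[v-U(\psi(v,t),t)]\ge0,\qquad \lambda(v,t)=\Lambda'(k(v,t)). \]
At good points $k>0$. In case (i) this holds because $U\le a<v$. In case (ii), $k=0$ would mean that $v$ is free for the cutoff type. She could then gain $\epsilon$ at cost $c(O(\epsilon))/t=o(\epsilon)$.

Let $A_tg(v)$ be the average of $g$ over the gap at $t$ containing $v$, or $g(v)$ if there is none. Whenever $g_0$ is constant on each gap at $t$,
\begin{equation}\label{eq:avg}
\int_V g\,g_0\,dv=\int_V(A_tg)\,g_0\,dv .
\end{equation}
Let $k_a=t(a-U)$ and $k_b=t(b-U)$ be the values of $c$ at the cutoff type's choices $a$ and $b$. Put $W(v,t)=w(k_a,k_b)$, or $W=0$ if $k_b=0$. Then $W$ is bounded and constant on gaps. Since $k$ is affine in $v$ on a gap,
\begin{equation}\label{eq:W}
A_t\lambda=1/W\quad\text{at good points.}
\end{equation}

I claim that $U(\psi(v,t),t)$ is nonincreasing in $t$. Suppose $t_1<t_2$ and $U(\psi(v,t_1),t_1)<U(\psi(v,t_2),t_2)$. Choose $u$ strictly between these numbers, avoiding the countably many values that $Y$ takes on a nondegenerate interval. Each $U(\cdot,t)$ has range $[\underline y,\bar y]$. So there are $\eta_1>\psi(v,t_1)$ and $\eta_2<\psi(v,t_2)$ with $U(\eta_1,t_1)=U(\eta_2,t_2)=u$. These two types have optimal choices $v_1>v\ge v_2\ge u$.

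Their indifference curves are $I_i(s)=\eta_i+c^{-1}(t_i(s-u))$ for $s\ge u$. For $s>u$ we have $X(s)\ge I_i(s)$, with equality if $s=v_i$. Also $I_i'(s)=t_i/\Lambda(t_i(s-u))$. Since $\Lambda(k)/k$ is strictly decreasing, $I_2-I_1$ is strictly increasing. From $I_2(v_1)\le X(v_1)=I_1(v_1)$ we obtain $I_2(v_2)<I_1(v_2)$.

If $v_2>u$, this contradicts $I_2(v_2)=X(v_2)\ge I_1(v_2)$. If $v_2=u$, it says that $\eta_2<\eta_1$, and $u$ is free for the second type. Then $u\le Y(\eta_2)\le Y(\eta_1)\le U(\eta_1,t_1)=u$, contradicting the choice of $u$. The claim follows.

Thus $k(v,t)/t$ is nondecreasing in $t$. For almost every $v$, therefore, $\lambda(v,\cdot)$ is finite and strictly decreasing on the interior of $T$.

\step3 Perturbing the rule. Let $h$ be continuously differentiable on $[\underline y,\bar y]$. For small $|\epsilon|$, consider the rule $Y+\epsilon h(Y)$. The agent now chooses $v$ to maximize $v+\epsilon h(v)-c(X(v)-\eta)/t$. Let $\psi^\epsilon$ be the cutoffs for this choice; they are bounded uniformly in $\epsilon$. I claim that
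\begin{equation}\label{eq:deriv}
\psi^\epsilon-\psi=O(\epsilon)\ \text{ uniformly on }V\times T,\qquad
\frac{\psi^\epsilon-\psi}{\epsilon}\to-W\,A_th'\ \text{ at good points.}
\end{equation}

Fix $(v,t)$. Let $i\le v$ be an original choice of $\eta_1=\psi-\epsilon^2$, and let $j>v$ be a perturbed choice of $\eta_2=\psi^\epsilon+\epsilon^2$. Write
\[ D(\eta)=c(X(j)-\eta)-c(X(i)-\eta),\qquad h[i,j]=\frac{h(j)-h(i)}{j-i}. \]
Revealed preference gives $D(\eta_1)\ge t(j-i)$ and $D(\eta_2)\le t(j-i)(1+\epsilon h[i,j])$. In particular, $\eta_1<X(j)$.

If $\eta_2\ge X(j)$, then $\psi-\psi^\epsilon\le2\epsilon^2$. Otherwise apply the mean value theorem to $\log D$. Its derivative at $\eta$ is $-1/w(c(X(i)-\eta),c(X(j)-\eta))$, so
\[ \psi-\psi^\epsilon\le2\epsilon^2+\hat w\log(1+\epsilon h[i,j]), \]
where $\hat w$ is this value of $w$ at a point between $\eta_1$ and $\eta_2$.

Now exchange the roles of the two rules. Take a perturbed choice $i$ of $\eta_1=\psi^\epsilon-\epsilon^2$ and an original choice $j$ of $\eta_2=\psi+\epsilon^2$. The same argument gives $\psi^\epsilon-\psi\le2\epsilon^2$ if $\eta_2\ge X(j)$, and otherwise
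\[ \psi^\epsilon-\psi\le2\epsilon^2-\hat w\log(1+\epsilon h[i,j]). \]
Since $\hat w$ and $h[i,j]$ are bounded, the first part of \eqref{eq:deriv} follows.

In both cases, as $\epsilon\to0$, the natural actions $\eta_1$ and $\eta_2$ tend to $\psi$, and all limit points of $i$ and $j$ are optimal for type $(\psi,t)$. At a good point this forces $i\to a$ and $j\to b$, so $h[i,j]\to A_th'(v)$. Payoffs converge to $U(\psi,t)$, so the values of $c$ at these choices converge to $k_a$ and $k_b>0$. Hence eventually $\eta_2<X(j)$, and $\hat w\to W$. The two bounds give the second part of \eqref{eq:deriv}.

For $h(v)=v$ we have $\psi^\epsilon(v,t)=\psi(v,(1+\epsilon)t)$. So $\psi(v,\cdot)$ is Lipschitz on $T$, and
\begin{equation}\label{eq:psit}
\partial_t\psi=-W/t<0\quad\text{almost everywhere.}
\end{equation}

\step4 First-order conditions. Put $\hat f(v,t)=f(\psi(v,t),t)$ and $\sigma=A_t(v-\psi)$. Both are bounded and constant on gaps. A choice $z\in[\underline y,\bar y]$ with cutoffs $\chi$ satisfies
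\[ \E[(z-\eta)^2]=\E[(\underline y-\eta)^2]+2\iint\int_{\chi(v,t)}^\infty(v-\eta)f(\eta,t)\,d\eta\,dt\,dv . \]
The translated rule $Y(\cdot-\epsilon)$ has cutoffs $\psi+\epsilon$. Optimality and \eqref{eq:avg} give
\begin{equation}\label{eq:foc1}
\iint\sigma\hat f=0 .
\end{equation}

Under the rule of Step 3 the allocation is $z^\epsilon+\epsilon h(z^\epsilon)$, where the choice $z^\epsilon$ converges to $y$ almost surely. By \eqref{eq:deriv} and dominated convergence, the derivative of the loss at $\epsilon=0$ is
\[ 2\iint(v-\psi)\hat f\,W\,A_th'+2\,\E[(y-\eta)h(y)]. \]
The second term vanishes because $\E[\eta\mid y]=y$. Applying \eqref{eq:avg} twice, the first term is $2\iint\sigma\hat f\,Wh'$. Since $h'$ is an arbitrary continuous function,
\begin{equation}\label{eq:foc2}
\int_T\sigma\hat f\,W\,dt=0\quad\text{for almost every } v.
\end{equation}

\step5 These conditions force $\sigma\hat f=0$ almost everywhere. Define
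\[ \Psi(v,t)=\int_t^{\max T}(\sigma\hat f\,W)(v,s)\,ds . \]
By \eqref{eq:nest}, $\Psi(\cdot,t)$ is constant on each gap at $t$. For almost every $v$, $\Psi(v,\cdot)$ is Lipschitz and, by \eqref{eq:foc2}, vanishes near both ends of $T$.

The negative part $\Psi^-=\max\{-\Psi,0\}$ has $\partial_t\Psi^-=\sigma\hat f\,W\one\{\Psi<0\}$ almost everywhere, and this expression is constant on gaps. By \eqref{eq:avg} and integration by parts in $t$,
\[ 0\le\iint\sigma^2\hat f\,W\one\{\Psi<0\}=\iint(v-\psi)\,\partial_t\Psi^-=\iint\Psi^-\,\partial_t\psi . \]
In view of \eqref{eq:psit}, $\Psi\ge0$ almost everywhere.

Next, \eqref{eq:foc1}, \eqref{eq:W} and \eqref{eq:avg} give
\[ 0=\iint\sigma\hat f=\iint\lambda\,\sigma\hat f\,W=-\iint\lambda\,\partial_t\Psi=\int_V\Big(\int_T\Psi(v,t)\,d_t\lambda(v,t)\Big)dv . \]
The integrals converge absolutely, because $\iint\lambda|\sigma|\hat f\,W=\iint|\sigma|\hat f$. For almost every $v$, $\lambda(v,\cdot)$ is strictly decreasing by Step 2, while $\Psi(v,\cdot)$ is continuous and nonnegative. So $\Psi(v,\cdot)\equiv0$ for almost every $v$. As $W>0$ almost everywhere, $\sigma\hat f=0$ almost everywhere.

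\step6 Let $\omega\ge0$ be continuously differentiable with compact support in $\{f>0\}$, and put $\Omega(v,t)=\omega(\psi(v,t),t)$. By \eqref{eq:psit}, $\partial_t\Omega=\omega_\gamma-\omega_\eta W/t$ almost everywhere. This expression is constant on gaps and vanishes unless $\hat f>0$. Hence
\[ 0=\iint\sigma\,\partial_t\Omega=\iint(v-\psi)\,\partial_t\Omega=\iint\Omega\,\partial_t\psi , \]
so $\Omega=0$ almost everywhere. Using countably many $\omega$, we conclude that for almost every $v$ the continuous curve $\eta=\psi(v,\gamma)$ misses $\{f>0\}$.

But $y$ is not constant, so $0<\Pr(y>v)<1$ on an interval of values of $v$. For these values, $\{f>0\}$ has points on both sides of the curve. This contradicts connectedness. \qed

\subsection{Proof of Proposition \ref{prop:compare}}

\step1 Approximation by menus. Let $Y$ be a bounded rule for $(x,y)$. Strict convexity of $c$ implies that, at a given $t$, every best response of a higher $\eta$ is at least every best response of a lower $\eta$. So the best response is almost surely unique.

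Let $M_N$ be the menu with thresholds $z\in\{-N,-N+1/N,\dots,N\}$ and prizes $Y(z)+\arctan(z)/N$. Let $z_N$ be the threshold chosen by a given type. For large $N$ we have $z_N\ge\eta-1/N$, and the sequence is bounded above because $Y$ is bounded. The type can round her best response to $Y$ up to the grid at a vanishing loss. Since $Y$ is upper semicontinuous, every limit point of $z_N$ is a best response to $Y$. Thus $z_N\to x$ almost surely. Define $\tilde M_N$ and $\tilde z_N\to\tilde x$ in the same way.

\step2 Labels. Let $G\le\tilde G$ be the distribution functions of $x$ and $\tilde x$. Label threshold $z$ of $M_N$ by $G(z+\epsilon)$, and threshold $\tilde z$ of $\tilde M_N$ by $\tilde G(\tilde z+\epsilon)+\epsilon$. If the second label is at most the first, then $\tilde G(\tilde z+\epsilon)<\tilde G(z+\epsilon)$, so $\tilde z<z$. Hence Lemma \ref{lem:max} applies.

Let $N\to\infty$ and $\epsilon\to0$, the latter slowly enough that $\Pr(|z_N-x|>\epsilon)\to0$. By right-continuity, the chosen labels converge in probability to $u=G(x)$ and $\tilde u=\tilde G(\tilde x)$. Now $\tilde u$ is uniform, and $\Pr(u\ge q)\ge1-q$ for all $q\in[0,1]$. So $\delta\to0$. By \eqref{eq:sort}, for all but countably many $q\in(0,1)$,
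\[ \Pr(\tilde u\ge q,\ \eta>\eta_0)-\Pr(u\ge q,\ \eta>\eta_0)\ge(1-q)-\Pr(u\ge q). \]

\step3 Fix $v$ with $q_v=\Pr(y\le v)<1$. Since $y$ is a nondecreasing function of $x$, we have $\{y>v\}=\{u>q_v\}$ almost surely. As $q\downarrow q_v$, the right side above tends to zero, so
\[ \Pr(\tilde u>q_v,\ \eta>\eta_0)\ge\Pr(y>v,\ \eta>\eta_0). \]
Thus the quantile function of $y$, evaluated at $\tilde G(\tilde x)$, sorts better than $y$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

\noindent\underline{Existence.} Let $\eta\ge\underline\eta$, and take a minimizing sequence of outcomes. Apply Proposition \ref{prop:flatten} to each with $\phi(v)=\max\{v,\underline\eta\}$. Since $|\phi(y)-\eta|\le|y-\eta|$, the new sequence is also minimizing. Its allocations are bounded in $L^2$, and its actions satisfy $x\ge\eta$ and $c(x-\eta)\le\gamma(y-\underline\eta)$. So it is tight. By Lemma \ref{lem:ic} and lower semicontinuity of the loss, a subsequential limit is an optimum.

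\smallskip\noindent\underline{Part 1.} That $y^*$ is not constant was shown at the start of the proof of Proposition \ref{prop:calibrated}. Adding a constant to the rule does not affect behavior, so $\E[y^*]=\E[\eta]$.

Let $g$ be any flattening. For $\epsilon\in(0,1]$, the map $v\mapsto v-\epsilon g(v)$ is also a flattening. By Proposition \ref{prop:flatten} and optimality,
\[ \E[(y^*-\eta)^2]\le\E[(y^*-\epsilon g(y^*)-\eta)^2]. \]
Letting $\epsilon\to0$ gives $\E[(\eta-y^*)g(y^*)]\ge0$. Take $g(s)=\min\{(s-v)^+,\alpha\}$, divide by $\alpha$, and let $\alpha\downarrow0$. This gives the first inequality in \eqref{eq:under}. The second follows from equality of the means.

Finally, with $\hat\eta=\E[\eta\mid x^*]$,
\[ \E[(\hat\eta-v)^+]\ge\E[(\eta-v)\one\{y^*>v\}]\ge\E[(y^*-v)^+]\quad\text{for all } v. \]
Together with equal means, this says that $y^*$ is a mean-preserving contraction of $\hat\eta$.

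\smallskip\noindent\underline{Part 2.} By part 1, $y^*$ is bounded because $\eta$ is. The function $B(v)=\E[(\eta-y^*)\one\{y^*>v\}]$ is nonnegative and right-continuous, and
\[ \Cov(\eta,y^*)-\Var(y^*)=\int B(v)\,dv . \]
If this were zero, then $B\equiv0$ and so $\E[\eta\mid y^*]=y^*$, contradicting Proposition \ref{prop:calibrated}. Every fixed point has $\E[\eta\mid y]=y$, so by the same proposition none is optimal.

\smallskip\noindent\underline{Part 3.} If the conclusion fails, then $x^{\fp}\st x^*$. Both allocations are bounded. By Proposition \ref{prop:compare}, some function of $x^{\fp}$ has a loss no greater than that of $y^*$. The fixed-point allocation $\E[\eta\mid x^{\fp}]$ has the least loss among all functions of $x^{\fp}$. So the fixed point is optimal, contradicting part 2. \qed

\subsection{Proof of Proposition \ref{prop:cs}}

Let $m'<m$, $\kappa=m/m'$ and $\mu=\E[\eta]$. If $(x,y)$ is an outcome for $m$, then $(x,\kappa y)$ is an outcome for $m'$. For $\alpha\in[0,\kappa]$, the map $v\mapsto\mu+\alpha(v/\kappa-\mu)$ is a flattening. Proposition \ref{prop:flatten} gives
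\[ \mathcal L(m')\le\E[(\mu+\alpha(y-\mu)-\eta)^2]. \]
Taking $\alpha=1$ shows that $\mathcal L(m')\le\mathcal L(m)$. If $F$ is regular, let $(x,y)$ be an optimum for $m$. By part 2 of Proposition \ref{prop:main}, the right side is strictly below $\mathcal L(m)$ for $\alpha$ slightly above $1$. \qed

\subsection{Proof of Proposition \ref{prop:linear}}

Suppose $Y(x)=\beta x+\beta_0$ is optimal. By Proposition \ref{prop:main}, $\beta>0$ and $\E[y]=\E[\eta]$. The action is $x=\eta+\beta\gamma$. Let $g$ be smooth, compactly supported, and equal to $(x-\E[x])^2$ on a neighborhood of the range of actions.

For small $|\epsilon|$, the rule $Y+\epsilon g$ is increasing and the agent's problem is strictly concave. Her action changes by $\epsilon\gamma g'(x)+O(\epsilon^2)$, uniformly over types in the support. The derivative of the loss at $\epsilon=0$ is therefore
\[ 2\,\E\Big[(y-\eta)\big((x-\E[x])^2+2\beta\gamma(x-\E[x])\big)\Big]. \]
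By symmetry, all centered third moments of $(\eta,\gamma)$ vanish. So the derivative equals $4\,\E[\gamma]\,\Cov(y-\eta,y)$. This is negative by part 2 of Proposition \ref{prop:main}, contradicting optimality. \qed

\end{document}
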